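# Limits of accuracy for two-measurement algorithms under the Lyapunov condition with power 1 < ρ < 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimization from noisy measurements is considered under the conditions of Granichin and Vakhitov: a drift inequality with constant $\mu$ for the Lyapunov function $\|x-\theta_\star\|_\rho^\rho$, and an $M$-Lipschitz gradient. For $1<\rho<2$, fixed dimension $q$ and large $\kappa=M/\mu$, every algorithm has worst-case error at least of order $(\sigma^2\kappa^\gamma/\mu^2n)^{1/4}$, as long as this is below the initial uncertainty. Here $\sigma$ is the noise level and $n$ is the number of iterations. The exponent $\gamma=\gamma(\rho,q)$ is explicit and is positive for every $q\ge2$. It is also exact: as $n\to\infty$, the exponent $\gamma+\varepsilon$ is attained for every $\varepsilon>0$ under almost arbitrary additive noise with a bounded third moment.

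**Key–Words:** Stochastic optimization, SPSA, Lyapunov function, Lower bound, Condition number

## 1 Introduction

Anyone who minimizes a function from noisy measurements needs to know what a given accuracy costs. A convergence theorem gives a sufficient number of measurements. A lower bound shows which constants in that theorem reflect a real difficulty.

Simultaneous perturbation stochastic approximation (SPSA) goes back to [1, 2, 3]. Granichin and Vakhitov [4] studied its two-measurement form with the Lyapunov function $\|x-\theta_\star\|_\rho^\rho$. They assume a drift inequality with constant $\mu$ and a Lipschitz gradient with constant $M$, and they leave the importance of their coefficients for further analysis.

We determine the role of $\kappa=M/\mu$ for all $1<\rho<2$ and all fixed dimensions. For these $\rho$ the gradient flow of the Lyapunov function reaches the coordinate hyperplanes through $\theta_\star$ in finite time. As a result, one coordinate of $\theta_\star$ can be hidden in a narrow channel, the position of that channel in a second channel, and so on. This costs every algorithm a power of $\kappa$. We compute the power and prove that no other construction gives a larger one.

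### 1.1 Previous Experience

For smooth strongly convex functions, the order $n^{-1/4}$ of the error is due to Polyak and Tsybakov [2]. The dependence on the dimension and on strong convexity is studied in [5, 6] and, under higher smoothness, in [7]. These are the closest lower bounds known to us. None of them grows with $M/\mu$ when $\mu$ is fixed. Indeed, in fixed dimension strongly convex functions can be minimized at this rate, up to logarithms, with no upper bound on their curvature [8].

A related $\ell_\rho$ condition is used in [9] for upper bounds on stochastic gradient descent. We know of no published lower bound that grows with $\kappa$ under the conditions of [4].

Our upper bound borrows two ideas. The first is to prove that every prior admits an informative measurement and then pass to an algorithm by duality, as in bandit theory [10, 11]. The second is Ruzsa's covering argument [12], applied at a scale of slow growth as in [13].

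Sections 2 and 3 give the problem and the algorithm. The theorem is stated in Section 4 and proved in Section 5.

## 2 The Problem Statement and Main Assumptions

Fix $q\ge1$ and $\rho\in(1,2)$. Put $s=2-\rho$ and $V_\theta(x)=\sum_{i=1}^q|x_i-\theta_i|^\rho$. Let $\mathcal F_\theta(\mu,M)$ consist of the differentiable $f:\mathbb R^q\to\mathbb R$ that satisfy the two conditions of [4]:

**A.1** $\ \langle\nabla V_\theta(x),\nabla f(x)\rangle\ge\mu V_\theta(x)$ for all $x$.

**A.2** $\ \|\nabla f(x)-\nabla f(x')\|_{\frac{\rho}{\rho-1}}\le M\|x-x'\|_{\frac{\rho}{\rho-1}}$ for all $x,x'$.

Every trajectory of $\dot x=-\nabla V_\theta(x)$ reaches $\theta$, and $f$ strictly decreases on the way. So $\theta$ is the unique minimum point. The class $\mathcal F_\theta(\mu,M)$ is convex and is closed under adding constants.

At iteration $n$ an algorithm chooses two points $x_n^\pm$, using the past and a fresh random variable $U_n$. It observes
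$$y_n^\pm=f(x_n^\pm)+v_n^\pm .$$
This is the basic case $F(x,w)=f(x)$ of [4], and the SPSA recursion studied there is one such algorithm.

The noise is *admissible* if, for every $n$,

- $U_n$ is independent of $(U_1,\dots,U_{n-1},v_1^\pm,\dots,v_n^\pm)$;
- $\mathrm E|v_n^+-v_n^-|^3\le\sigma^3$.

It may be biased, dependent or deterministic. The best guaranteed accuracy is
$$\mathcal R_n=\inf_{\text{algorithms}}\ \sup\ \mathrm E\,V_{\theta_\star}(\hat\theta_n).$$
The supremum is over $\|\theta_\star\|_\infty\le R$, all $f\in\mathcal F_{\theta_\star}(\mu,M)$ and all admissible noises.

Write $\mathcal F_\theta=\mathcal F_\theta(1,\kappa)$. We shall use the scaling
$$f\in\mathcal F_\theta\iff \mu r^2f\big((\cdot-x^0)/r\big)\in\mathcal F_{x^0+r\theta}(\mu,M).\tag{1}$$

Define $a_1=1$, then $a_2,a_3,\dots$ and $\gamma$ by
$$2s(a_m-1)=\sum_{j<m}\Big(a_j-\frac s2a_m\Big)_+,\qquad \gamma=\gamma(\rho,q)=\frac{2s}{\rho}\Big(1-\frac1{a_q}\Big).\tag{2}$$
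The equation has a unique root $a_m$, because its left side strictly increases in $a_m$ and its right side does not increase.

Positive constants $c,C,C_0,C_1,\dots$ depend only on $q$, $\rho$ and, where it is present, $\varepsilon$.

## 3 Algorithm

The following procedure serves to show that the lower bound is exact. We make no claim about its computational cost.

Fix $\varepsilon\in(0,1)$ and put
$$\delta=\kappa^{-\gamma/2-\varepsilon/3},\qquad X=[-4,4]^q\cap\lceil\kappa^3\rceil^{-1}\mathbb Z^q .$$
Suppose first that $f\in\mathcal F_{\theta_\star}$ with $\theta_\star\in[-1,1]^q$. Fix a coordinate $i$. Let $\Theta_0$ and $\Theta_1$ consist of the points of $X\cap[-1,1]^q$ with $\theta_i\le-1/4$ and $\theta_i\ge1/4$ respectively.

Let $\pi_0,\pi_1$ be positive probability vectors on these sets, and let $\pi=(\pi_0+\pi_1)/2$. A *design* for $\pi$ is a probability vector $p\ge1/(2|X|)$ on $X$ together with functions $\ell_\theta:X\to\mathbb R$ such that
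$$\|\ell_\theta\|_{L^2(p)}\le2,\quad \int\ell_\theta\,dp=0,\quad \sum_\theta\pi(\theta)\ell_\theta=0,\quad \sum_\theta\pi(\theta)c_\theta\ge\delta,\tag{3}$$
where $c_\theta=\inf_{f'\in\mathcal F_\theta}\int\ell_\theta f'\,dp$. Section 5.4 shows that designs exist for large $\kappa$.

**Test of length $m$.** Put $\alpha=4\ln|X|/(m\delta)$, start with scores $S_\theta=0$, and repeat the following $m$ times.

1. Take $\pi_j(\theta)\propto e^{\alpha S_\theta}$ on $\Theta_j$, and a design for $\pi$.
2. Draw $x\sim p$ and an independent fair sign $\Delta$. Measure at $x^\pm=x/2\pm\Delta x/2$.
3. Add $D_\theta=\ell_\theta(x)\Delta(y^+-y^-)-c_\theta$ to each $S_\theta$.

Then reject the set $\Theta_j$ with the smaller value of $\Psi_j=\alpha^{-1}\ln\sum_{\theta\in\Theta_j}e^{\alpha S_\theta}$. For coordinate $i$, keep the interval $[-1/2,1]$ if $\Theta_0$ is rejected and $[-1,1/2]$ otherwise.

**Stages.** Put $r_j=(3/4)^jR$, and let $J$ be the first index with
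$$r_J^4\le\frac{\sigma^2\ln\kappa}{\mu^2\delta^2n}.\tag{4}$$
Start from the cube $[-R,R]^q$. At stage $j=0,\dots,J-1$, rescale the current cube to $[-1,1]^q$ by (1). Test each coordinate with length $\lfloor nr_J/(3qr_j)\rfloor$, which leaves a subcube of radius $r_{j+1}$.

The estimate $\hat\theta_n$ is the centre of the last cube. At most $n$ iterations are used.

## 4 Convergence

**Theorem 1.** *Let $1<\rho<2$, $q\ge1$ and $\kappa=M/\mu$, and let $\gamma$ be given by (2).*

*1) If $\kappa\ge\kappa_0(\rho,q)$, then for all $n\ge1$*
$$\mathcal R_n\ge c\,\min\Big\{R^\rho,\Big(\frac{\sigma^2\kappa^{\gamma}}{\mu^2n}\Big)^{\rho/4}\Big\}.$$
*This holds even if the noise is known to be independent, centred and Gaussian.*

*2) If $\varepsilon\in(0,1)$ and $\kappa\ge\kappa_0(\rho,q,\varepsilon)$, then the algorithm of Section 3 gives*
$$\limsup_{n\to\infty}n^{\rho/4}\mathcal R_n\le C\Big(\frac{\sigma^2\kappa^{\gamma+\varepsilon}}{\mu^2}\Big)^{\rho/4}.$$

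*3) The exponent strictly increases with $q$, and*
$$\gamma(\rho,1)=0,\qquad\gamma(\rho,2)=\frac{2-\rho}{5-2\rho},\qquad\lim_{q\to\infty}\gamma(\rho,q)=\frac{2(2-\rho)}{\rho}.$$

**Remark.** For $\rho=3/2$ and $q=1,2,3,4$ the exponents are $0,\ 1/4,\ 7/18,\ 17/36$. The example in part 1 meets the assumptions of [4] on the function and on the noise. It therefore limits every choice of steps and perturbations in SPSA, and every modification of that algorithm.

## 5 Proof

### 5.1 The scales and part 3

Substitute $a_m$ for the unknown in the equation for $a_{m+1}$. The right side then exceeds the left by $a_m(1-s/2)>0$, so $a_{m+1}>a_m$. If the sequence had a finite limit, the sum in (2) would diverge while the left side stayed bounded. Hence $a_m\to\infty$. Finally, $a_2=(4s+2)/(5s)$. This proves part 3.

For $\kappa\ge1$ and $k=1,\dots,q$ put
$$b_k=\frac{a_{q+1-k}}{a_q},\qquad\tau_k=\kappa^{-(1-b_k)/\rho},\qquad h_k=\sqrt{\tau_k^s/\kappa},\qquad h_*=\kappa^{-1/\rho}.$$
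Then $1=\tau_1\ge\dots\ge\tau_q\ge h_*$ and $h_k\ge h_*$. Also $\tau_j/h_k=\kappa^{(b_j-sb_k/2)/\rho}$. By (2),
$$\sum_{j>k}(b_j-sb_k/2)_+=2s(b_k-1/a_q).$$
Consequently
$$\tau_k^{2s}\prod_{j>k}\min\{1,h_k/\tau_j\}=\kappa^{-\gamma},\qquad k=1,\dots,q.\tag{5}$$

In the example below, $\tau_k$ is the uncertainty in coordinate $k$. The channel that reveals this coordinate has depth of order $\tau_k^s$ and width of order $h_k$. Identity (5) makes all channels equally hard to detect.

### 5.2 The lower bound

Fix a smooth even function $\chi$ that does not increase on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\psi(t)=\min\{\kappa t,t^{1-\rho}\}$, $t\ge0$, is $\kappa$-Lipschitz and is at most $\kappa h_*$. Put
$$W_k(t)=\int_{|t|}^\infty\psi(z)\,\chi\Big(\frac z{3\tau_k}\Big)dz,\qquad B(x)=\sum_{k=1}^q\int_0^{|x_k|}(\psi(z)+z)\Big(1-\chi\Big(\frac z{\tau_k}\Big)\Big)dz.$$
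For $\theta\in\prod_k[-\tau_k,\tau_k]$ and $u=x-\theta$, define
$$f_\theta(x)=B(x)-\sum_{k=1}^qW_k(u_k)\prod_{j>k}\chi(u_j/h_k).\tag{6}$$

*Condition A.2.* We have $0\le W_k\le C\tau_k^s=C\kappa h_k^2$ and $|W_k'|\le\kappa h_*\le\kappa h_k$. Since $\tau_k\ge h_*$, both $W_k'$ and $\nabla B$ are $C\kappa$-Lipschitz. By the product rule, $\nabla f_\theta$ is $C\kappa$-Lipschitz.

*Condition A.1.* For each summand in (6), taken with its sign, the $i$-th partial derivative is zero or has the sign of $u_i$. For $B$ this holds because $\partial_iB=0$ unless $|x_i|>\tau_i$. So all contributions to $T=\rho^{-1}\langle\nabla V_\theta,\nabla f_\theta\rangle$ are nonnegative. There are three cases.

- Some $|u_i|\ge3\tau_i$. For each such $i$ we have $|x_i|\ge2\tau_i$ and $\frac23|u_i|\le|x_i|\le\frac43|u_i|$. Thus $\partial_iB$ contributes at least $\frac23(1+|u_i|^\rho)$. The other coordinates have $|u_j|^\rho\le9$, so $T\ge cV_\theta$.
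- All $|u_i|<3\tau_i$, and some $|u_k|>h_*$. Take the largest such $k$. The product in the $k$-th summand equals $1$, so $T\ge|u_k|^{\rho-1}\psi(|u_k|)=1\ge V_\theta/(9q)$.
- All $|u_i|\le h_*$. Then all the products equal $1$, and $T\ge\kappa V_\theta$.

Hence $C_1f_\theta\in\mathcal F_\theta(1,C_2\kappa)$. Carry out the construction with $\kappa/C_2$ in place of $\kappa$. This gives $C_1f_\theta\in\mathcal F_\theta$ and changes only constants below.

*Information.* Let $\theta$ be uniform on its box. For fixed $x$, the $k$-th product in (6) is nonzero with probability at most $\prod_{j>k}\min\{1,2h_k/\tau_j\}$. By (5),
$$\mathrm E_\theta\,(f_\theta(x)-B(x))^2\le C\kappa^{-\gamma}\qquad\text{for all }x\in\mathbb R^q.$$

Let the $v_n^\pm$ be independent $N(0,\sigma^2/4)$ variables, which is an admissible noise. Fix an algorithm. Let $P_\theta$ and $P_B$ be the laws of its run on $C_1\mu r^2f_\theta(\cdot/r)$ and on $C_1\mu r^2B(\cdot/r)$. The law $P_B$ does not depend on $\theta$, so the chain rule gives
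$$\mathrm E_\theta\,\mathrm{KL}(P_B\|P_\theta)\le Cn\mu^2r^4\kappa^{-\gamma}/\sigma^2.$$
Choose $r=\min\{R,\ c(\sigma^2\kappa^\gamma/\mu^2n)^{1/4}\}$ so that this is at most $1/8$. By Pinsker's inequality, the mean total variation distance is at most $1/4$.

The minimum point is $r\theta$, and its first coordinate is uniform on $[-r,r]$. Under $P_B$ the estimate misses this coordinate by at least $r/2$ with probability at least $1/2$. Under $P_\theta$ that probability is therefore at least $1/4$ on average. Thus $\mathcal R_n\ge\frac14(r/2)^\rho$, which proves part 1.

### 5.3 Every prior admits an informative measurement

From now on $\kappa$ is large in terms of $\rho,q,\varepsilon$, and distances between points are taken in $\ell_\infty$. For $\theta\in[-1,1]^q$, every $f\in\mathcal F_\theta$ is $C\kappa$-Lipschitz on $[-5,5]^q$, because $\nabla f(\theta)=0$.

**Lemma 2.** *Let $\pi$ be as in Section 3. Choose any $f_\theta\in\mathcal F_\theta$ and put $\bar f=\sum_\theta\pi(\theta)f_\theta$. Then some probability measure $p$ on $[-4,4]^q$ satisfies*
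$$\sum_\theta\pi(\theta)\,\|f_\theta-\bar f\|_{L^2(p)}\ge4\delta .$$

*Proof.* Put $\xi=\kappa^{-\varepsilon/(6q+30)}$.

**Step 1: two boxes.** For a pair $(\theta,\theta')\in\Theta_0\times\Theta_1$, order the coordinates so that $|\theta_i-\theta_i'|$ does not increase. Let $k$ be the largest index with $|\theta_k-\theta_k'|\ge\tau_k/2$. It exists because $\tau_1=1$. For $i\le k$, choose a power of two $l_i$ with $l_i\le|\theta_i-\theta'_i|<2l_i$.

Call the ordering, the index $k$ and the numbers $l_i$ the *type* of the pair. There are at most $C\ln^q\kappa$ types. Fix the most probable one under $\pi_0\otimes\pi_1$, and number the coordinates accordingly.

Partition $\mathbb R^q$ into boxes with sides $\xi l_i$ for $i\le k$ and $\tau_j$ for $j>k$. Call $(Q,Q')$ *partners* if $Q\times Q'$ contains a pair of the fixed type. Each box has at most $C\xi^{-q}$ partners. Summing and maximizing over partners,
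$$\frac{c}{\ln^{q}\kappa}\le\sum\pi_0(Q)\pi_1(Q')\le C\xi^{-q}\max\min\{\pi_0(Q),\pi_1(Q')\}.$$
So there are partners $Q_0,Q_1$ with $\pi(Q_0),\pi(Q_1)\ge\xi^{q+1}$. In the rest of the proof, $\theta$ ranges over the points of the support of $\pi$ in $Q_0\cup Q_1$.

Take a pair $(\theta^0,\theta^1)\in Q_0\times Q_1$ of the fixed type, and put $d=\theta^1-\theta^0$. Use the coordinates
$$u_i=\frac{x_i-\theta_i^0}{d_i}-\frac12\quad(i\le k),\qquad z=(x_{k+1},\dots,x_q).$$
Let $\eta_i$ be the $u$-coordinates of $\theta$. They are all within $\xi$ of $-1/2$ if $\theta\in Q_0$, and within $\xi$ of $1/2$ if $\theta\in Q_1$. The $z$-part of $\theta$ lies in $Z=\prod_{j>k}[\theta_j^0-2\tau_j,\theta_j^0+2\tau_j]$. If $k=q$, then $Z$ is a single point.

**Step 2: smooth flows.** Put $\lambda_i=|d_k/d_i|^s\le1$ and $\varphi(t)=\operatorname{sign}(t)|t|^{\rho-1}$. Define
$$\Omega=\{u:\ |u_k|\le0.1,\ \ |u_i-\lambda_iu_k|\le0.2\text{ for }i<k\}\subset[-0.3,0.3]^k.$$
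Fix a smooth $\zeta_0:\mathbb R^k\to[0,1]$ supported in $[-0.4,0.4]^k$. Require that $\zeta_0=0$ for $u_k\le-0.1$, and that $\zeta_0=1$ on $[-0.3,0.3]^k\cap\{u_k\ge-0.05\}$. Let $\zeta_\theta(u)$ be $\zeta_0(u)$ for $\theta\in Q_0$ and $\zeta_0(-u)$ for $\theta\in Q_1$.

Let $\Phi^\theta_t$ be the flow on $\mathbb R^k$ of the field $Y_\theta$ with components
$$Y_{\theta,i}(u)=-\zeta_\theta(u)\,\lambda_i\,\varphi(u_i-\eta_i).$$
These fields are bounded by $1$. The cutoff avoids the singularities of $\varphi$, so their derivatives of each order in $u$ and $\eta$ are bounded by constants.

The set $\Omega$ is forward invariant. On the faces $u_k=\pm0.1$ each field vanishes or points inward. On a face $u_i-\lambda_iu_k=0.2$ we have $u_i-u_k\ge0.1>\eta_i-\eta_k$, and hence $Y_{\theta,i}-\lambda_iY_{\theta,k}\le0$. The opposite face is symmetric.

The flow $\Phi^\theta_t$ is the $u$-part of the system
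$$\dot x=-\rho^{-1}|d_k|^s\zeta_\theta(u)\nabla V_\theta(x).$$
This system keeps $z$ in $Z$, since each coordinate moves toward the corresponding coordinate of $\theta$. On $\Omega\times Z$ we have $V_\theta\ge(|d_1|/10)^\rho\ge c$. So, by A.1, $f_\theta$ decreases at rate at least $A\zeta_\theta$, where $A=c\tau_k^s$. Put
$$G_\theta(u)=A^{-1}\min_{z\in Z}f_\theta(u,z),\qquad\bar G(u)=A^{-1}\min_{z\in Z}\bar f(u,z).$$
Starting the system at a minimizing $z$ gives
$$G_\theta(\Phi_t^\theta u)\le G_\theta(u)-\int_0^t\zeta_\theta(\Phi^\theta_{t'}u)\,dt',\qquad u\in\Omega,\ t\ge0.\tag{7}$$

Let $E_\theta=\{u\in\Omega:|G_\theta(u)-\bar G(u)|>\xi^2\}$. Steps 3–5 prove that
$$\pi\{\theta:u\in E_\theta\}>\xi^{q+4}\quad\text{for some }u\in\Omega.\tag{8}$$

**Step 3: counting compositions.** A *word* is a finite composition of maps $\Phi_t^\theta$ with $t\in\mathbb R$. Its *duration* is the sum of the values $|t|$. The metric
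$$\operatorname{dist}(g,g')=\sup_u\|g^{-1}u-g'^{-1}u\|_\infty$$
is invariant under left multiplication. Put $r=\kappa^{-3q-4}$. For a set $\mathcal A$ of words, let $\mathcal N(\mathcal A)$ be the largest size of a subset whose pairwise distances exceed $r$.

We claim that the set $\mathcal W$ of words of duration at most $\sqrt\xi$ satisfies
$$\mathcal N(\mathcal W)\le\xi^{-I}\tag{9}$$
for an integer $I$ independent of $\kappa$. Since $\mathcal W$ is closed under inversion, we may use the uniform distance between the maps themselves.

Choose a constant integer $N$ with $\xi^{N/2}\le r/\kappa$. A word $g\in\mathcal W$ is the time-$T$ map of $\dot u=Y(t,u)$, where $T\le\sqrt\xi$ and each $Y(t,\cdot)$ is one of the fields $\pm Y_\theta$. Write $L_t=Y(t,\cdot)\cdot\nabla$. Applying the fundamental theorem of calculus $N$ times gives, uniformly in $u$,
$$g(u)=u+\sum_{m=1}^{N-1}\ \int\limits_{0<t_1<\dots<t_m<T}(L_{t_1}\cdots L_{t_m}\mathrm{id})(u)\,dt+O(\xi^{N/2}).$$
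Expand $Y_\theta$ in $\eta$ about $\pm(\frac12,\dots,\frac12)$. Up to $O(\xi^N)$ in the $C^N$ norm, it is a linear combination of boundedly many fixed smooth fields, with bounded coefficients.

Therefore $g-\mathrm{id}$ is within $r/4$ of a linear combination of boundedly many fixed bounded maps, again with bounded coefficients. Discretizing the coefficients gives $\mathcal N(\mathcal W)\le(C/r)^C$, which proves (9).

Define the constant $\beta\in(0,1)$ by $r^{-\beta}=\xi^{-1/2}$. Put $m_1=1$ and $m_{i+1}=2\lceil(3m_i)^{1/\beta}\rceil$. All words used below have duration at most $2m_{I+1}\xi\le C\xi$. So they lie in $\mathcal W$, and their Jacobians satisfy $\operatorname{Jac}g\ge1-C\xi$.

**Step 4: an almost invariant measure.** Suppose that (8) fails. By the Fubini theorem and Markov's inequality, every probability measure $\nu'$ on $\mathbb R^k$ then satisfies
$$\pi\{\theta:\nu'(E_\theta)>\xi\}\le\xi^{q+3}.\tag{10}$$

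Let $\nu$ be the probability measure with density $w\propto\mathbf 1_\Omega\,e^{-\bar G/\xi}$. On $\Omega$ the function $\ln w$ is Lipschitz with constant $C\kappa/(A\xi)\le\kappa^3$. Hence $w\le C\kappa^{3q}$. Put
$$\omega(g)=\|g_*\nu-\nu\|_{TV}=\int\big(w(u)-w(gu)\operatorname{Jac}g(u)\big)_+du.$$
Then $\omega(g^{-1})=\omega(g)$ and $\omega(gg')\le\omega(g)+\omega(g')$.

The points within $r$ of the boundary of $\Omega$ have $\nu$-measure at most $C\kappa^{3q}r\le\xi$. Using the Lipschitz bound at the other points, we get
$$\sup_u\|gu-u\|_\infty\le r\quad\Longrightarrow\quad\omega(g)\le C\xi.\tag{11}$$

Now let $g=\Phi_t^\theta$ with $t\ge0$. If $u\in\Omega$ and neither $u$ nor $gu$ is in $E_\theta$, then (7) gives
$$w(gu)\ge w(u)\exp\Big(\frac1\xi\int_0^t\zeta_\theta(\Phi_{t'}^\theta u)\,dt'-2\xi\Big).\tag{12}$$
In particular,
$$\omega(g)\le C\xi+\nu(E_\theta)+g_*\nu(E_\theta).\tag{13}$$
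We cannot apply (10) directly to the last term, because $g$ depends on $\theta$. A covering argument removes this dependence.

We construct increasing times $t_j$ and decreasing sets $\Lambda_j$ such that
$$\omega(\Phi_t^\theta)\le\omega_j:=C_0\,\xi\,(t_j/r)^\beta\qquad\text{for }\theta\in\Lambda_j,\ |t|\le t_j.\tag{14}$$
Start with $t_0=r$ and $\Lambda_0=\{\theta:\nu(E_\theta)\le\xi\}$. For large $C_0$, (14) follows from (11).

Suppose that $t_j<\xi$. Let $\mathcal A$ consist of the identity and the maps in (14), and let $\mathcal A^m$ be the set of their $m$-fold products. By (9), some $i\le I$ satisfies
$$\mathcal N(\mathcal A^{m_{i+1}})\le\xi^{-1}\mathcal N(\mathcal A^{m_i}).$$
Put $m=m_i$ and $K=m_{i+1}/2$, so that $K\ge m$ and $K^\beta\ge3m$.

Choose a maximal family $g_1,\dots,g_L\in\mathcal A^K$ such that any two elements of different sets $g_l\mathcal A^m$ are more than $r$ apart. By left invariance, $L\,\mathcal N(\mathcal A^m)\le\mathcal N(\mathcal A^{2K})$. Hence $L\le1/\xi$.

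By maximality, for each $g\in\mathcal A^K$ there are $l$ and $a,a'\in\mathcal A^m$ with $\operatorname{dist}(ga,g_la')\le r$. The word $(ga)^{-1}g_la'$ then moves every point by at most $r$. By (11) and (14),
$$\|g_*\nu-(g_l)_*\nu\|_{TV}=\omega(g^{-1}g_l)\le2m\omega_j+C\xi.\tag{15}$$

Put $t_{j+1}=Kt_j$ and
$$\Lambda_{j+1}=\{\theta\in\Lambda_j:\ (g_l)_*\nu(E_\theta)\le\xi\text{ for all }l\}.$$
By (10), this removes $\pi$-mass at most $\xi^{q+2}$. For $\theta\in\Lambda_{j+1}$ and $0\le t\le t_{j+1}$, the map $\Phi_t^\theta$ lies in $\mathcal A^K$. So (13) and (15) give
$$\omega(\Phi_t^\theta)\le2m\omega_j+C\xi\le3m\omega_j\le K^\beta\omega_j=\omega_{j+1}.$$
Here $C$ does not depend on $C_0$, and we take $C_0\ge C$. Negative times follow by inversion, which completes the induction.

**Step 5: the contradiction.** Stop at the first $j$ with $t_j\ge\xi$. Then $t_j\le C\xi\le1$, so $\omega_j\le C_0\sqrt\xi$. There were at most $C\ln\kappa$ steps, and the removed mass is at most $C\xi^{q+2}\ln\kappa<\xi^{q+1}$. Thus $\Lambda_j$ meets both $Q_0$ and $Q_1$.

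Suppose that $\nu\{u_k\ge0\}\ge1/2$; the other case is symmetric, with $Q_1$ in place of $Q_0$. Take $\theta\in\Lambda_j\cap Q_0$ and $g=\Phi_\xi^\theta$. Inequality (12) holds outside a set of $\nu$-measure at most $2\xi+\omega_j$. For $u_k\ge0$ we have $\zeta_\theta=1$ along the whole path. Therefore
$$1=\int w(gu)\operatorname{Jac}g(u)\,du\ge\frac{1+e}{2}-C\sqrt\xi.$$
This is false for large $\kappa$, so (8) holds.

**Step 6: the measure $p$.** Fix $u$ as in (8). Let $p$ be uniform on
$$\{u\}\times\prod_{j>k}[\theta_j^0-3\tau_j,\theta_j^0+3\tau_j].$$
In the original coordinates this set lies in $[-4,4]^q$.

Let $u\in E_\theta$, and put $H=f_\theta(u,\cdot)-\bar f(u,\cdot)$. Then $|H(z^0)|>A\xi^2$ for some $z^0\in Z$. If $|v_j|\le\min\{c\xi h_k,\tau_j\}$ for all $j>k$, then A.2 and $\kappa h_k^2=\tau_k^s$ give
$$|H(z^0+v)+H(z^0-v)-2H(z^0)|\le A\xi^2.$$
So $|H|\ge A\xi^2/2$ at one of the points $z^0\pm v$. By (5),
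$$\|f_\theta-\bar f\|^2_{L^2(p)}\ge c\,\xi^{q+4}\tau_k^{2s}\prod_{j>k}\min\{1,h_k/\tau_j\}=c\,\xi^{q+4}\kappa^{-\gamma}.$$
By (8), the sum in the lemma is at least $c\,\xi^{3(q+4)/2}\kappa^{-\gamma/2}\ge4\delta$. ∎

### 5.4 Existence of designs

Round the measure from Lemma 2 to the grid $X$. This changes the sum by at most $C\kappa^{-2}\le\delta$. Then mix it equally with the uniform measure on $X$, which loses at most a factor $\sqrt2$. Thus for every family $(f_\theta)$, some $p\ge1/(2|X|)$ satisfies
$$\sum_\theta\pi(\theta)\|f_\theta-\bar f\|_{L^2(p)}\ge\delta.\tag{16}$$

The left side is continuous, concave in $p$, and convex in the restrictions of the $f_\theta$ to $X$. Both domains are convex, and the domain of $p$ is compact. Under these conditions Sion's minimax theorem [14] allows the maximum and the infimum to be exchanged. So a single $p$ satisfies (16) for all families.

For this $p$, the convex set of families $(f_\theta-\bar f)_\theta$ misses the open $\delta$-ball of the norm in (16). By separation, there are $\ell'_\theta$ with $\|\ell_\theta'\|_{L^2(p)}\le1$ and
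$$\sum_\theta\pi(\theta)\int\ell'_\theta(f_\theta-\bar f)\,dp\ge\delta\qquad\text{for all families}.$$
Put $\ell_\theta=\ell_\theta'-\sum_{\theta'}\pi(\theta')\ell'_{\theta'}$. The left side then equals $\sum_\theta\pi(\theta)\int\ell_\theta f_\theta\,dp$. Minimizing over each $f_\theta$ separately gives $\sum_\theta\pi(\theta)c_\theta\ge\delta$. Since any constant may be added to $f_\theta$, we also have $\int\ell_\theta\,dp=0$.

This proves (3). It follows that $|c_\theta|\le C\kappa$ and $|\ell_\theta(x)|\le\sqrt{8|X|}$. Conditions (3) are closed and the set of designs is compact, so a design can be selected measurably in $\pi$.

### 5.5 The upper bound

Consider one test of length $m$ with normalized noise level $\tilde\sigma$. Constants $C_\kappa$ may also depend on $\kappa$.

By the independence of $U_n$ from the noise, the conditional mean of $D_\theta$ given the past is $\int\ell_\theta f\,dp-c_\theta$. The expectations of $D_\theta^2$ and of $\sum_\theta\pi_j(\theta)D_\theta^2$ are at most $C(\tilde\sigma^2+\kappa^2)$.

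In one iteration, $\Psi_j$ increases by at most
$$\sum_\theta\pi_j(\theta)D_\theta+\alpha\sum_\theta\pi_j(\theta)D_\theta^2+2\alpha^2\max_\theta|D_\theta|^3.$$
If $\alpha\max|D_\theta|\le1$, this follows from $e^t\le1+t+t^2$. Otherwise it follows because the increase is at most $\max|D_\theta|$.

By (3), the linear terms for $j=0$ and $j=1$ add up to at most $-2\delta$. Initially $\Psi_0+\Psi_1\le m\delta/2$. So at the end of the test
$$\Psi_0+\Psi_1\le-\tfrac32m\delta+\Gamma,$$
where $\Gamma\ge0$ and
$$\mathrm E\,\Gamma\le Cm\alpha(\tilde\sigma^2+\kappa^2)+C_\kappa m\alpha^2(1+\tilde\sigma^3).$$

Let $\theta'$ be a grid point nearest to $\theta_\star$. The test can discard the true coordinate only if $\theta'$ lies in the rejected set. Suppose that $\theta'\in\Theta_j$.

The translate $f(\cdot+\theta_\star-\theta')$ belongs to $\mathcal F_{\theta'}$ and differs from $f$ on $X$ by at most $\delta/8$. So each $D_{\theta'}$ has conditional mean at least $-\delta/4$. Chebyshev's inequality for the martingale part gives
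$$\Psi_j\ge S_{\theta'}\ge-m\delta/2$$
except with probability $C(\tilde\sigma^2+\kappa^2)/(m\delta^2)$. If also $\Gamma<m\delta/2$, then $\Psi_{1-j}<\Psi_j$, and $\Theta_j$ is not rejected. By Markov's inequality, the test fails with probability at most
$$\frac{C\tilde\sigma^2\ln\kappa}{m\delta^2}+C_\kappa\Big(\frac1m+\frac{\tilde\sigma^3}{m^2}\Big).\tag{17}$$

The same argument, restricted to the event that no earlier stage failed, bounds the probability $P_j$ that the first failure occurs at stage $j$. At that stage $\tilde\sigma=\sigma/(\mu r_j^2)$. For large $n$ we have $m\ge nr_J/(6qr_j)$, and (4) is an equality up to a constant factor. Thus (17) gives
$$P_j\le C\Big(\frac{r_J}{r_j}\Big)^3+C'\Big(\frac{r_j}{nr_J}+\frac1{n^2r_J^2r_j^4}\Big),$$
where $C'$ depends on the parameters of the problem but not on $n$ or $j$.

The cubes are nested, so a first failure at stage $j$ leaves an error of at most $2r_j$ in each coordinate. Summing the geometric series,
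$$\mathrm E\,V_{\theta_\star}(\hat\theta_n)\le qr_J^\rho+q\sum_{j<J}(2r_j)^\rho P_j\le Cr_J^\rho+O\big(n^{-3/4}+n^{-1/2}r_J^\rho\big).$$
Since $\delta^{-2}\ln\kappa\le C\kappa^{\gamma+\varepsilon}$, part 2 follows from (4). ∎

## 6 Conclusions

Under A.1 and A.2 with $1<\rho<2$, in fixed dimension and for large $M/\mu$, a small error $r$ costs $\sigma^2\mu^{-2}r^{-4}(M/\mu)^{\gamma+o(1)}$ measurements. For $q\ge2$, a power of $M/\mu$ must therefore appear in every guarantee based on the conditions of [4].

The factor $\kappa^{o(1)}$ and the dependence of the constants on $q$ remain undetermined. The upper bound uses a third moment of the noise and an expensive procedure. We do not know whether a recursion as simple as SPSA attains the exponent $\gamma$.
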